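# Partially Bayes p-values for normal means stay calibrated under heavy tails

Claude

*Autonomous unpublished manuscript*

*Draft manuscript, January 2027*

**Abstract.** We study partially Bayes p-values that assume normal noise and learn the distribution of the variances nonparametrically. We ask what they deliver when the noise is instead a Gaussian scale mixture, such as Laplace, Student or contaminated normal noise, possibly of a different shape in every unit. The sample variances then still follow the normal model exactly, so the procedure learns a well-defined but fictitious variance distribution. We show that this distribution is nearly always safe to use. For every number $K\ge3$ of replicates, the limiting p-value bounds the true tail probability conditional on the sample variance whenever the ordinary t-statistic exceeds an absolute constant. This is a conditional form of the Bakirov–Székely inequality. With no restriction on the t-statistic, the worst-case type-I error at a small level $\alpha$ is $\alpha+\alpha^{1+\Theta(K)}$. An explicit correction gives exact conditional validity at every level when $K\ge4$. For light-tailed noise, in contrast, the error can exceed $\alpha$ by an unbounded factor.

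## 1 Introduction

Consider $n$ units, each measured $K\ge 3$ times. For unit $i$ we observe $Z_{i1},\dots,Z_{iK}$, centered at $\mu_i$, and test $\mu_i=0$. With $\nu=K-1$, the data are summarized by
$$
T_i=\sqrt K\,\bar Z_i,\qquad V_i=\sum_{j=1}^K(Z_{ij}-\bar Z_i)^2=\nu S_i^2 .
$$
Ignatiadis and Ma (2025, Section 4) analyze these summaries under the working model
$$
(T_i,V_i)\mid\sigma_i^2\sim \mathrm N(\sqrt K\mu_i,\sigma_i^2)\otimes\sigma_i^2\chi^2_\nu,\qquad \sigma_i^2\mid G\overset{\rm iid}\sim G,\qquad G\sim\Pi, \tag{1}
$$
where $\Pi$ is a nonparametric prior. Their partially Bayes p-value $P_i^{\rm PB}$ is the null tail area of $|T_i|$ given $V_1,\dots,V_n$. For known $G$ it reduces to the oracle function
$$
P^{\rm or}(t,w;G)=\mathbb E_G\big[2\bar\Phi(|t|/\sigma)\mid V=w\big],\qquad \bar\Phi=1-\Phi . \tag{2}
$$
An inverse chi-square $G$ gives the moderated t-test of limma (Smyth, 2004).

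We keep this procedure and change the data-generating mechanism.

**Assumption 1** (Scale mixture noise). $Z_{ij}=\mu_i+\sqrt{v_{ij}}\,\xi_{ij}$, where the $\xi_{ij}$ are iid $\mathrm N(0,1)$. The vectors $v_i=(v_{i1},\dots,v_{iK})$ are independent of the $\xi_{ij}$ and are iid from a distribution $M$ on $(0,\infty)^K$.

No condition is placed on $M$. The assumption covers Laplace, logistic, Student and symmetric stable errors (Andrews and Mallows, 1974; West, 1987), with unit-specific shapes and scales. It also covers replicates of unequal quality. We write $\mathbb P_M$ for probabilities concerning one null unit and drop its index.

### 1.1 Motivation: an asymmetry in simulations

Ignatiadis and Ma (2025, Section 7) simulate Subbotin noise, with density proportional to $\exp(-|z|^a)$. Their normal-theory p-values control type-I error for $a\in\{1,1.5,2\}$. In the heteroscedastic setting they lose control for $a\ge2.5$. The Subbotin law is a Gaussian scale mixture exactly when $a\le2$. This suggests a theorem, although there is an obvious reason to doubt one. An outlier inflates both $|T_i|$ and $S_i$, and the t-test survives because it divides one by the other. Shrinking $S_i$ weakens that protection.

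A nonparametric prior supplies a different protection: it attributes the outliers to units with large variances, and so widens the null distribution. The question is whether it widens it enough.

### 1.2 Summary of contributions

Section 3 identifies the variance distribution that is learned (Proposition 2) and proves the conditional tail inequality (Theorem 3). It then determines the worst-case type-I error (Theorem 4) and transfers the conclusion to data-driven p-values (Proposition 6). Section 4 gives a correction with explicit constants (Theorem 7). Section 5 shows what fails with two replicates or with light tails. Longer proofs are in the Supplement.

## 2 Related work

The calibration theory for (2) assumes normal sampling. This holds for the hierarchical Bayes version (Ignatiadis and Ma, 2025), the empirical Bayes version (Ignatiadis and Sen, 2025) and the extension to variance trends (Nandy, Ling and Ignatiadis, 2026). From Ignatiadis and Sen we use the monotonicity of (2), and the idea of expressing it through the marginal density of $V$ (their Propositions 4 and 11).

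For the ordinary t-test, robustness to long tails was studied by Efron (1969) and Benjamini (1983). The closest result to ours is due to Bakirov and Székely (2006): for independent normal observations with arbitrary variances, the two-sided t-test is conservative at levels up to $2\bar\Phi(\sqrt3)\approx0.083$. See Ibragimov and Müller (2010) for applications. That inequality is unconditional and concerns the cones $\{|T|\ge\tau S\}$. Partially Bayes rejection regions have curved boundaries, determined by $M$ itself, and they gain power by extending outside the t-test's cone. We therefore need a comparison at each value of $S$.

Ignatiadis and Roquain (2026) recalibrate moderated t-statistics against sign flips pooled across units. They obtain finite-sample false discovery rate (FDR) bounds assuming only symmetric noise, which is weaker than Assumption 1. Their compound p-values are valid on average over units. Our results concern the normal-theory p-value itself and its validity conditional on the unit's sample variance. We are not aware of earlier guarantees of this kind under non-normal noise.

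## 3 Calibration under scale mixture noise

### 3.1 What the prior learns

Let $e=K^{-1/2}(1,\dots,1)$, and let $\theta$ be uniform on the unit sphere of $e^\perp$. Define
$$
G_M=\text{ the distribution of }\ \sum_{j=1}^K v_j\theta_j^2,\qquad v\sim M\text{ independent of }\theta . \tag{3}
$$

**Proposition 2** (The variance model remains correct). Under Assumption 1, $V$ has the same law as $\sigma^2\chi_\nu^2$, where $\sigma^2\sim G_M$ is independent of $\chi^2_\nu$.

*Proof.* Given $v$, the residual vector is Gaussian on $e^\perp$. Its covariance $\Xi$ satisfies $u^\top\Xi u=\sum_jv_ju_j^2$ for $u\in e^\perp$. Thus $V$ has the law of $\zeta^\top\Xi\zeta$, with $\zeta$ standard normal on $e^\perp$. Write $\zeta=|\zeta|\theta$, where length and direction are independent. ∎

No diagnostic based on the sample variances can therefore detect the misspecification. A consistent learner converges to $G_M$, and the limiting p-value is
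$$
P^M=P^{\rm or}(T,V;G_M).
$$
The working model has the right law for $V$, but in general the wrong law for $T$ given $V$.

### 3.2 Conditional validity

Our first theorem says that this error is conservative in the tail.

**Theorem 3** (Conditional tail inequality). There is an absolute constant $\tau_0$ such that, for all $K\ge3$, all $M$, all $w>0$ and all $t\ge\tau_0\sqrt{w/\nu}$,
$$
\mathbb P_M\big[|T|\ge t\mid V=w\big]\le P^{\rm or}(t,w;G_M). \tag{4}
$$
In particular, $\mathbb P_M[P^M\le\alpha,\ |T|\ge\tau_0S\mid V]\le\alpha$ for every $\alpha\in(0,1)$.

Put $t=\tau\sqrt{w/\nu}$ in (4) and average over $w$. The right side becomes Student's tail probability, so we recover the Bakirov–Székely inequality for $\tau\ge\tau_0$. We do not recover their sharp threshold.

### 3.3 Worst-case type-I error

Theorem 3 leaves out rejections with $|T|<\tau_0S$. At a small level, these occur only when the working model judges $S^2$ to be a gross overestimate of $\sigma^2$. Such judgments are rare, because the working model for $S^2$ is correct. The next theorem quantifies their effect.

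**Theorem 4** (Worst-case type-I error). There are absolute constants $c,C,\alpha_0>0$ such that, for all $K\ge3$ and $0<\alpha\le\alpha_0$,
$$
\alpha+\alpha^{1+CK}\ \le\ \sup_M\,\mathbb P_M\big[P^M\le\alpha\big]\ \le\ \alpha+\alpha^{1+cK}.
$$

Exact validity thus fails, but the relative excess vanishes polynomially in $\alpha$ and exponentially in $K$. The bound is uniform over $M$ and requires no moments.

**Remark 5** (Multiple testing and the frequentist frame). Apply the procedure of Benjamini and Hochberg (1995) at level $q\le\alpha_0$ to $P_1^M,\dots,P_n^M$, of which $n_0$ are null. Let $R_i$ be the number of rejections when $P_i^M$ is replaced by zero. Since $R_i$ is independent of $P_i^M$,
$$
\mathrm{FDR}=\sum_{i:\mu_i=0}\mathbb E\left[\frac{\mathbf 1(P_i^M\le qR_i/n)}{R_i}\right]\le\frac{n_0}{n}\,q\,(1+q^{cK}).
$$
If instead $v_1,\dots,v_n$ are fixed vectors, take $M$ to be their empirical distribution. Theorem 4 then gives the compound bound $n^{-1}\sum_{i:\mu_i=0}\mathbb P[P_i^M\le\alpha]\le\alpha+\alpha^{1+cK}$.

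### 3.4 Data-driven p-values

Write $G_\Pi[V_1,\dots,V_n]$ for the posterior mean of $G$ under (1).

**Proposition 6** (Calibration as $n\to\infty$). Suppose that Assumption 1 holds and that

$(*)$ $\ G_\Pi[V_1,\dots,V_n]\to G_M$ weakly on $(0,\infty)$, in probability.

Then $P_i^{\rm PB}-P_i^M\to0$ in probability for each null $i$, and $\mathbb P[P_i^{\rm PB}\le\alpha]\to\mathbb P_M[P^M\le\alpha]$ for each $\alpha\in(0,1)$.

*Proof.* By Theorem 5(b′) of Ignatiadis and Ma (2025), $P_i^{\rm PB}=P^{\rm or}(T_i,V_i;G_\Pi[V_j,j\ne i])$. The last argument is independent of $(T_i,V_i)$. For fixed $t$ and $w>0$, (2) is a ratio of $G$-integrals of bounded continuous functions, with positive denominator. It is therefore weakly continuous in $G$, which gives the first claim. The second follows because $P^M$ has no atoms. ∎

By Proposition 2, condition $(*)$ is the same statement as consistency in the correctly specified normal model with truth $G_M$. It is the consistency condition in Theorem 10 of Ignatiadis and Ma (2025).

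## 4 Practical extension: an explicit correction

Our proofs do not give useful numerical values for $\tau_0$ and $\alpha_0$. A small change to the statistic makes all constants explicit. For $K\ge4$, define $\beta_K>1$ and $\tau_K>1$ by
$$
\beta_K-1-\log\beta_K=\frac{6}{K(K-3)},\qquad \tau_K^2=\nu\left(\frac{K\beta_K}{K-3}-1\right). \tag{5}
$$
Then $\tau_4\approx6.57$, $\tau_6\approx3.94$, $\tau_{12}\approx3.02$, and $\tau_K^2\to3+2\sqrt3$. Set
$$
\widetilde P=\begin{cases}P^{\rm or}\Big(\sqrt{(1-1/K)(T^2-S^2)},\,V;\,G_M\Big),&|T|\ge\tau_KS,\\[2pt] 1,&\text{otherwise.}\end{cases}
$$

**Theorem 7** (Exact conditional validity). For all $K\ge4$, all $M$ and all $\alpha\in(0,1)$, we have $\mathbb P_M[\widetilde P\le\alpha\mid V]\le\alpha$ almost surely.

In practice one evaluates the partially Bayes tail function at the modified argument, using the same posterior draws. The proof of Proposition 6 shows that the result converges to $\widetilde P$ under $(*)$.

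To see the cost, take standard normal noise, $K=12$, $S=1$ and $\alpha=0.001$. The critical value for $|T|$ is $3.29$ without the correction and $3.58$ with it. For the t-test it is $4.44$.

## 5 Where robustness ends

**Remark 8** (Two replicates). For $K=2$, no constant $\tau_0$ makes (4) true. Take $v=(1+r,1-r)$, so that $G_M=\delta_1$. Expanding the bivariate normal law in $r$ gives
$$
\mathbb P[|T|\ge t\mid V=w]=2\bar\Phi(t)+r^2(w-1)\,t\,\phi(t)+O(r^4).
$$
For any $w>1$ and $t>0$, this exceeds $2\bar\Phi(t)$ when $r\neq0$ is small.

A correct model for the sample variances is also not enough by itself.

**Proposition 9** (Light tails). Let $K\ge3$ and $Z_j=\sigma\varepsilon_j$, where $\sigma^2\sim\chi^2_\nu$ is independent of the iid $\mathrm{Unif}[-1,1]$ variables $\varepsilon_j$. Then $V$ has exactly the law prescribed by (1), with $G$ the distribution of $\sum_j(\varepsilon_j-\bar\varepsilon)^2$. Nevertheless,
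$$
\mathbb P[P^{\rm or}(T,V;G)\le\alpha]\,/\,\alpha\to\infty\qquad\text{as }\alpha\to0 .
$$

## 6 Conclusion

A nonparametric variance distribution protects normal-theory partially Bayes p-values against all Gaussian scale mixture noise, up to a relative error $\alpha^{\Theta(K)}$. At small levels and within this class, the main reason to model the noise shape is power. For light tails, validity is also at stake.

Two questions remain open: the smallest $\tau_0$ in Theorem 3, and guarantees for data-driven p-values at levels that shrink with $n$.

---

# Supplement

## A Auxiliary lemmata

In this section $v$ is fixed and $Z\sim\mathrm N(0,\operatorname{diag}v)$. We write $\mathbb P_v$ and $G_v$ when $M=\delta_v$. Put $p_j=1/v_j$, $\Omega=\operatorname{diag}(p)$ and $\bar p=e^\top\Omega e$. For $|t|\le\sqrt x$, define
$$
\rho(x,t)=\mathbb E\exp\big(-\tfrac12z^\top\Omega z\big),\qquad z=te+\sqrt{x-t^2}\,\theta .
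$$
Up to a constant, this is the density of $Z$ averaged over a latitude of the sphere $|z|^2=x$ with pole $\sqrt x\,e$. It is even in $t$. By polar coordinates on $e^\perp$, the density of $(T,V)$ is proportional to $w^{\nu/2-1}\rho(w+t^2,t)$.

Lemma S1 reduces (4) to a comparison of latitudes on a single sphere. The remaining lemmata carry out that comparison.

### A.1 Representation of the two tails

**Lemma S1.** Let $\bar\rho(w)=\int_{\mathbb R}\rho(w+u^2,u)\,du$. For $s,w>0$,
$$
\bar\rho(w)\,\mathbb P_v[|T|\ge s\mid V=w]=2\int_s^\infty\rho(w+t^2,t)\,dt, \tag{S1}
$$
$$
\bar\rho(w)\,P^{\rm or}(s,w;G_v)=\frac1\pi\int_{\mathbb R}\bar\rho(w+s^2+a^2)\frac{s\,da}{s^2+a^2}
=2\int_s^\infty\!\!\int\rho(w+t^2,u)\,\pi_{s,t}(du)\,dt. \tag{S2}
$$
Here $\pi_{s,t}$ is the probability measure on $[0,\sqrt{t^2-s^2})$ with the increasing density
$$
\frac2\pi\,\frac{st}{(t^2-u^2)\sqrt{t^2-s^2-u^2}} .
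$$

*Proof.* Equation (S1) is immediate. By Proposition 2, $\bar\rho(w)\propto\int\sigma^{-\nu}e^{-w/(2\sigma^2)}\,dG_v$. The first equality in (S2) then follows from the formula of Craig (1991), written as
$$
2\bar\Phi(s/\sigma)=\frac1\pi\int_{\mathbb R}e^{-(s^2+a^2)/(2\sigma^2)}\frac{s\,da}{s^2+a^2}.
$$
For the second, insert the definition of $\bar\rho$, restrict to $a,u>0$ by symmetry, and replace $a$ by $t=(s^2+a^2+u^2)^{1/2}$. The total mass of $\pi_{s,t}$ is $\frac2\pi\int_0^{\pi/2}st\,(t^2\cos^2\varphi+s^2\sin^2\varphi)^{-1}d\varphi=1$. ∎

### A.2 A differential identity for latitude averages

Let $q_1,\dots,q_\nu$ be the eigenvalues of the compression of $\Omega$ to $e^\perp$. Let $b_k$ be the coordinates of $b=\Omega e-\bar pe$ in a corresponding orthonormal eigenbasis. Define
$$
f(w,y)=w^{\nu/2-1}\rho(w+y,\sqrt y),\qquad \kappa(w)=\frac w4\sum_kb_k^2e^{-q_kw/2}.
$$
Convolutions are taken in $w\in[0,\infty)$ at fixed $y$. For fixed $x$, abbreviate $\rho(t)=\rho(x,t)$, $t_1=\sqrt{x/K}$ and $t_3=\sqrt{3x/K}$, and set
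$$
N(t)=(\kappa*f)(x-t^2,t^2),\qquad \bar N(t)=\frac{N(t)}{(x-t^2)^{\nu/2-1}},
$$
$$
\Lambda(t)=t^3N(t),\qquad \Gamma(t)=\frac1{t(x-t^2)^{\nu/2}} .
$$
Since $\Gamma'/\Gamma=(Kt^2-x)/\{t(x-t^2)\}$, the function $\Gamma$ increases on $[t_1,\sqrt x)$, and $|\Gamma'(t)|\le\Gamma(t)/t$ on $(0,t_1]$.

**Lemma S2.** Let $K\ge4$. Then $\rho'=\Gamma\Lambda'$ on $(0,\sqrt x)$. Both $\rho$ and $\bar N$ are nonincreasing on $[t_3,\sqrt x)$.

*Proof.* **Step 1: The identity.** A Gaussian integral over $e^\perp$ gives
$$
\hat f(\lambda,y):=\int_0^\infty e^{-\lambda w/2}f(w,y)\,dw\ \propto\ \Delta(\lambda)^{-1/2}e^{-yh(\lambda)/2}, \tag{S3}
$$
where $\Delta=\prod_k(q_k+\lambda)$ and $h=\bar p-\sum_kb_k^2/(q_k+\lambda)$. Note that $h'=\hat\kappa$.

Put $H=h+\lambda$ and $Q=\prod_j(p_j+\lambda)$. Schur complementation gives $Q=H\Delta$ and $1/H=e^\top(\Omega+\lambda I)^{-1}e$. Because $\Omega$ is diagonal, the latter equals $Q'/(KQ)$. Hence $Q'=K\Delta$, and differentiating $Q=H\Delta$ yields $H\Delta'/\Delta=\nu-h'$. Therefore
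$$
\partial_\lambda(H\hat f)+\big(\tfrac\nu2-1\big)\hat f=h'\big(\tfrac32-\tfrac12yH\big)\hat f .
$$
Let $\mathcal D=\partial_y-\partial_w$. As $f(0,y)=0$, the transform of $\mathcal Df$ is $-H\hat f/2$. Multiplication by $w$ corresponds to $-2\partial_\lambda$. Inverting, we obtain
$$
w\,\mathcal Df+\big(\tfrac\nu2-1\big)f=\kappa*\big(\tfrac32f+y\,\mathcal Df\big). \tag{S4}
$$
Along $(w,y)=(x-t^2,t^2)$ we have $d/dt=2t\mathcal D$. Also $\mathcal D(\kappa*f)=\kappa*\mathcal Df$. So (S4) reads $(x-t^2)^{\nu/2}\rho'=3tN+t^2N'$, which is the identity.

**Step 2: Monotonicity.** Let $g=\mathcal Df+(\nu/2-1)f/w$. Since $\rho(w+y,\sqrt y)$ is entire in $(w,y)$, the function $g=w^{\nu/2-1}\mathcal D\{\rho(w+y,\sqrt y)\}$ is continuous for $w\ge0$. Equation (S4) becomes
$$
wg=y\,\kappa*g+\kappa*\Big[\Big(3-\frac{(\nu-2)y}{w}\Big)\frac f2\Big].
$$
Fix $y>0$. For $w\le(\nu-2)y/3$ the last term is nonpositive. Since $\kappa(w)\le|b|^2w/4$, on this range
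$$
g_+(w,y)\le\frac{y|b|^2}4\int_0^wg_+(w',y)\,dw' .
$$
Gronwall's inequality gives $g\le0$ there. The range is exactly $Ky\ge3(w+y)$, so $\rho$ is nonincreasing beyond $t_3$.

For $w'\le w$ in this range, $g\le0$ gives $\mathcal Df(w',y)\le-(\nu/2-1)f(w',y)/w$. Convolving with $\kappa$ yields $\mathcal D(\kappa*f)\le-(\nu/2-1)(\kappa*f)/w$, which is the claim for $\bar N$. ∎

For $t\ge t_3$, define the increasing function
$$
D(t)=\frac K2(\beta-1-\log\beta)-\frac3{K-3},\qquad \beta=\frac{x-t_3^2}{x-t^2}. \tag{S5}
$$

**Lemma S3.** Let $K\ge4$ and $t_3\le t<\sqrt x$.

(a) If $D(t)\ge0$, then $\rho(t)\le\rho(u)$ for all $u\in[t_1,t]$.

(b) For all $u\in[0,t_1]$,
$$
\rho(t)-\rho(u)\le-\bar N(t)D(t)+\int_0^{t_1}\frac{r\,N(r)}{(x-r^2)^{\nu/2}}\,dr .
$$

(c) Let $\pi$ be a probability measure on $[0,\ell]$ with nondecreasing density, where $t_1\le\ell\le t$. If $D(t)\ge0$, then $\rho(t)\le\int\rho\,d\pi$.

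*Proof.* Put $E=(\Gamma\Lambda)(t_3)+\rho(t)-\rho(t_3)$. Write $\Lambda=\Lambda_0\bar N$ with $\Lambda_0(u)=u^3(x-u^2)^{\nu/2-1}$. Integrating by parts twice, and using Lemma S2 and $\Gamma'\ge0$,
$$
E=(\Gamma\Lambda)(t)-\int_{t_3}^t\Lambda\Gamma'
\le\bar N(t)\Big[(\Gamma\Lambda_0)(t_3)+\int_{t_3}^t\Gamma\Lambda_0'\Big]=-\bar N(t)D(t).
$$
The last step uses $(\Gamma\Lambda_0)(t_3)=3/(K-3)$ and $(\Gamma\Lambda_0')(u)=u(3x-Ku^2)/(x-u^2)^2$.

For $u\le t_3$, integration by parts gives
$$
\rho(t)-\rho(u)=E-(\Gamma\Lambda)(u)-\int_u^{t_3}\Lambda\Gamma' .
$$
This proves (b), and (a) for $u\le t_3$. For $u>t_3$, part (a) follows from Lemma S2.

For (c), let $\Gamma_\pi(u)=\pi([0,u])\Gamma(u)$. It is nondecreasing on $(0,\ell]$ because $\pi([0,u])/u$ is. It is nondecreasing on $[\ell,t]$ because $\ell\ge t_1$. Hence $\int_0^{t_3}\Gamma_\pi\Lambda'\le(\Gamma_\pi\Lambda)(t_3)$. As $\rho'\le0$ beyond $t_3$,
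$$
\rho(t)-\int\rho\,d\pi=\int_0^t\pi([0,u])\,\rho'(u)\,du\le\pi([0,t_3])\,E\le0 .\qquad∎
$$

### A.3 Comparison with the equatorial band

It remains to handle $u<t_1$. We first record bounds for weighted chi-square densities. Related bounds for their maximum are due to Bobkov, Naumov and Ulyanov (2020).

**Lemma S4.** Let $W=\sum_ig_i\xi_i^2$ be a finite sum with $g_i>0$. Let $\psi$ be its density, $m=\sum_i g_i$ and $\omega^2=\sum_i g_i^2$. There are absolute constants $c_1,c,C>0$ such that:

(a) $\psi(r)\le1/(r-m)$ for $r>m$;

(b) $\psi(r)\le C/\omega$ for $r\ge m-\omega/4$;

(c) $\psi(r)\ge c/\omega$ for $|r-m|\le c_1\omega$.

*Proof.* Scale so that $\omega=1$, and let $g_1$ be the largest weight. The law of $W$ is self-decomposable, and every self-decomposable law is unimodal (Yamazato, 1978).

(a) With one summand, $\psi$ is decreasing. Otherwise $\psi$ is bounded, and $r\psi(r)=\sum_ig_i\psi_i(r)\le m\sup\psi$, where $\psi_i$ is the density of $W$ plus an independent $g_i\chi_2^2$. So every mode is at most $m$. Thus $\psi$ is nonincreasing on $[m,\infty)$, and (a) follows.

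(b) If $g_1\le1/2$, Bernoulli's inequality bounds the modulus of the characteristic function by $\prod_i(1+4g_i^2u^2)^{-1/4}\le(1+u^2)^{-1}$, so $\psi\le C$. If $g_1>1/2$, write $W=g_1\xi_1^2+W'$ and split the convolution at $g_1\xi_1^2=1/8$. Above $1/8$, the density of $g_1\xi_1^2$ is bounded by an absolute constant. Below it, $W'$ is evaluated at least $1/8$ above its mean, where (a) applies.

(c) The variance of $W$ is $2$ and its fourth central moment is at most $60$. Hölder's inequality therefore bounds $\mathbb E(W-m)_+=\mathbb E(W-m)_-$ from below. By the Paley–Zygmund and Chebyshev inequalities, each of $[m-C,m-c_1]$ and $[m+c_1,m+C]$ has probability bounded below. Each thus contains a point where $\psi\ge c$. Unimodality gives (c). ∎

**Lemma S5** (Large $K$). There are absolute constants $a_*$ and $K_0$ such that $\rho(x,t)\le\rho(x,u)$ whenever $K\ge K_0$, $Kt^2\ge a_*^2x$ and $0\le u\le t<\sqrt x$.

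*Proof.* By scaling, take $x=1$. Adding a constant to all $p_j$ multiplies $\rho(1,\cdot)$ by a constant. Choosing this shift in $(-\min_j p_j,\infty)$, we may assume $\sum_jv_j=1$. Let $v_1$ be the largest variance. We may also assume $b\ne0$, since otherwise $\rho(1,\cdot)$ is constant.

Put $X=\sum_jZ_j\sim\mathrm N(0,1)$ and $R=|Z|^2$. For fixed $a\ge\sqrt3$, (S5) gives
$$
K\,D(a/\sqrt K)\to(a^2-3)^2/4-3\qquad(K\to\infty). \tag{S6}
$$
So Lemma S3(a) handles $u\ge t_1$ once $a_*\ge3$ and $K_0$ is large. By Lemma S2 it now suffices to find, in each of the two cases below, an absolute $a\ge3$ such that
$$
\rho(a/\sqrt K)\le\rho(u)\qquad\text{for all }u\le t_1. \tag{S7}
$$

**Case 1: $v_1\le\epsilon$, for a small absolute $\epsilon\le1/4$ chosen below.** Let $\omega^2=\sum_jv_j^2$, so that $1/K\le\omega^2\le\epsilon$. Let $g_k=1/q_k\le v_1\le\omega$.

After normalization, $\kappa$ is the density of a variable $J$ that is a mixture of the laws $g_k\chi_4^2$. Take $J$ independent of $Z$, and let $F_J(a)$ be the joint density of $(X,R+J)$ at $(a,1)$. Then $N(a/\sqrt K)=m_0F_J(a)$ for some $m_0>0$ not depending on $a$. We claim that, with absolute constants,
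$$
\int F_J(a)\,da\le\frac C\omega,\qquad\text{and}\qquad F_J(a)\ge\frac{c\,\phi(a)}\omega\quad\text{if }a\ge1,\ 12a^2\sqrt\epsilon\le c_1 . \tag{S8}
$$

The integral is the density of $R+J$ at $1$. For a mixture component with $g_k\le\omega/16$, apply Lemma S4(b) to $R+g_k\chi^2_4$. For any other component, the density of $g_k\chi_4^2$ is itself at most $C/\omega$.

For the second bound, condition on $X=a$. By (S3), $V=R-a^2/K$ then has the law of an independent sum $W+Y$. Here $W=\sum_kg_k\xi_k^2$, and $Y\ge0$ is compound Poisson with mean $a^2h'(0)/K$. Since $H'(0)=K\omega^2$, we have $\mathbb EY\le a^2\omega^2$.

The $g_k$ are the nonzero eigenvalues of $\operatorname{Cov}(Z\mid X)=\operatorname{diag}(v)-vv^\top$. Therefore
$$
\mathbb EW=1-\omega^2,\qquad \sum_kg_k^2=\omega^2-2\sum_jv_j^3+\omega^4\in[\omega^2/2,\ \omega^2].
$$
The event $\{Y\le2a^2\omega^2,\ J\le c_1\omega/4\}$ has probability at least $\frac12\mathbb P[\chi_4^2\le c_1/4]$. On it,
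$$
|1-a^2/K-Y-J-\mathbb EW|\le3a^2\omega^2+c_1\omega/4\le c_1\omega/2 .
$$
Lemma S4(c) now completes the proof of (S8).

As $K\to\infty$, $(1-a^2/K)^{\nu/2-1}\to e^{-a^2/2}$. Since $K\ge1/\epsilon$, (S8) gives $\bar N(a/\sqrt K)\ge cm_0/\omega$ once $\epsilon$ is small in terms of $a$. The integral in Lemma S3(b) is at most
$$
K^{-1}(1-1/K)^{-\nu/2}\,m_0\int F_J\le\frac{Cm_0}{K\omega}.
$$
Together with (S6), for $\epsilon$ small in terms of $a$ and all $u\le t_1$,
$$
\rho(a/\sqrt K)-\rho(u)\le\frac{m_0}{K\omega}\Big[C-c\big\{(a^2-3)^2/4-4\big\}\Big].
$$
Here $c$ and $C$ do not depend on $a$. Choose $a$ so that the bracket is negative, and then fix $\epsilon$. This proves (S7).

**Case 2: $v_1>\epsilon$.** Constants may now depend on the absolute number $\epsilon$. Put $s=1-v_1$, $X'=\sum_{j\ge2}Z_j\sim\mathrm N(0,s)$ and $R'=\sum_{j\ge2}Z_j^2$. Let $F(a)$ be the joint density of $(X,R)$ at $(a,1)$, so that
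$$
F(a)\propto(1-a^2/K)^{\nu/2-1}\rho(a/\sqrt K). \tag{S9}
$$

We first bound $F$ from below on $[0,1]$. Write $(Z_j)_{j\ge2}=X'\gamma+Z^0$ with $\gamma=(v_j/s)_{j\ge2}$. Then $Z^0$ is independent of $(Z_1,X')$, and $\mathbb E|Z^0|^2=s(1-|\gamma|^2)$. By Markov's inequality and symmetry, the event
$$
\langle\gamma,Z^0\rangle\le0,\qquad|Z^0|^2<1-|\gamma|^2
$$
has probability at least $\epsilon/2$. Fix $Z^0$ in this event and $a\in[0,1]$. On $\{X=a\}$ we have $R=r(X')$, where $r(z)=(a-z)^2+|z\gamma+Z^0|^2$. Since $r(a)<1$, the equation $r(z)=1$ has a simple root. At that root $|a-z|\le1$, $|z|\le2$ and $|r'(z)|\le4$. Changing variables from $(Z_1,X')$ to $(X,R)$ gives
$$
F(a)\ge\frac\epsilon2\cdot\frac{e^{-1/(2\epsilon)}e^{-2/s}}{8\pi}=c\,e^{-2/s},\qquad0\le a\le1. \tag{S10}
$$

Next we bound the tail of $F$. Take $a_0$ large enough that $\delta=\exp\{-a_0^2v_1/(2s)\}\le\epsilon/2$. On $\{R=1\}$ we have $|Z_1|\le1$. Integrating out $Z_1^2$ therefore gives
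$$
\int_{|a|\ge a_0+1}F(a)\,da\le C\,\mathbb E\big[(1-R')^{-1/2};\ R'<1,\ |X'|\ge a_0\big].
$$
The part of the expectation with $R'\le1-\delta$ is at most $2\delta^{-1/2}e^{-a_0^2/(2s)}=2\delta^{1/2}e^{-a_0^2/2}$.

For the part with $1-\delta<R'<1$, condition on the $|Z_j|$. Hoeffding's inequality for the signs bounds the probability of $|X'|\ge a_0$ by $2e^{-a_0^2/2}$. By Lemma S4(a), the density of $R'$ on this interval is at most $2/\epsilon$. So this part is at most $C\delta^{1/2}e^{-a_0^2/2}$.

By Lemma S2, $F$ is nonincreasing beyond $\sqrt3$. Hence
$$
F(a_0+2)\le C\exp\{-a_0^2/2-\epsilon a_0^2/(4s)\}.
$$
Combine this with (S9) and (S10). For $K$ large in terms of $a_0$, and all $u\le t_1$,
$$
\frac{\rho((a_0+2)/\sqrt K)}{\rho(u)}\le C\exp\Big\{2a_0+2-\frac{\epsilon a_0^2/4-2}{s}\Big\}.
$$
Since $s\le1$, the right side is below $1$ for a large absolute $a_0$. This proves (S7). ∎

**Lemma S6** (Fixed $K$). For each $K\ge3$ there is $\eta_K>0$, not depending on $v$, such that $\rho(x,t)\le\rho(x,u)$ whenever $u,t\in[0,\sqrt x]$ and $x-t^2\le\eta_K^2(x-u^2)$.

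*Proof.* Let $d_j=(\bar p-p_j)/2$, $A_2=\sum_jd_j\theta_j^2$ and $A_1=K^{-1/2}\sum_jd_j\theta_j$. With $r_t=\sqrt{x-t^2}$,
$$
\rho(x,t)=e^{-\bar px/2}\,\mathbb Ee^{Y_t},\qquad Y_t=r_t^2A_2+2r_tt\,A_1,\qquad\mathbb EY_t=0 .
$$
We have $|Y_t|\le3|d|r_t\sqrt x$, so $\mathbb Ee^{Y_t}\le\cosh(3|d|r_t\sqrt x)$.

Both $\mathbb E|A_1|$ and $\mathbb E|A_2|$ are norms of $d\in e^\perp$. Indeed, $A_2\equiv0$ forces $d_i+d_j=0$ for all $i\ne j$, and hence $d=0$ because $K\ge3$. Since $A_2$ is even in $\theta$ and $A_1$ is odd,
$$
m:=\tfrac12\mathbb E|Y_u|\ge\tfrac12\max\{r_u^2\,\mathbb E|A_2|,\ 2r_uu\,\mathbb E|A_1|\}\ge c_K|d|\,r_u\sqrt x .
$$
Apply Jensen's inequality for $y\mapsto e^y-1-y$ separately to $(Y_u)_+$ and $-(Y_u)_-$. This gives $\mathbb Ee^{Y_u}\ge2\cosh m-1\ge\cosh m$. Take $\eta_K=c_K/3$. ∎

## B Proofs of the main results

Let $\mathbb P^\dagger_M$ denote the null working model (1) with $G=G_M$. Both $\mathbb P_M$ and $\mathbb P_M^\dagger$ are linear in $M$, and they give $V$ the same law. So an inequality between their conditional tails given $V=w$ holds for all $M$ once it holds for every fixed $v$.

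For the mixing distribution in use, let $t_\alpha(w)>0$ solve $P^{\rm or}(t_\alpha(w),w;G)=\alpha$. This function is continuous. It is nondecreasing because the scaled chi-square family has monotone likelihood ratio. Write $\mathcal R=\{|T|\ge t_\alpha(V)\}$ for the rejection region.

### B.1 Proof of Theorem 3

Enlarge $K_0$ so that $K_0\ge2a_*^2$, and take
$$
\tau_0=\max\Big\{\sqrt2\,a_*,\ \max_{3\le K<K_0}\sqrt{K-1}/\eta_K\Big\}.
$$
Let $t\ge s\ge\tau_0\sqrt{w/\nu}$, $x=w+t^2$ and $0\le u\le\sqrt{t^2-s^2}$.

If $K\ge K_0$, then $x/(Kt^2)\le1/K+1/\tau_0^2\le1/a_*^2$, so Lemma S5 applies. If $K<K_0$, then $(x-t^2)/(x-u^2)\le w/s^2\le\eta_K^2$, so Lemma S6 applies.

In both cases $\rho(x,t)\le\rho(x,u)$. Comparing (S1) with (S2) proves (4). The last assertion is (4) at the threshold $\max\{t_\alpha(w),\tau_0\sqrt{w/\nu}\}$. ∎

### B.2 Proof of Theorem 4

**Step 1: The exceptional sample variances.** Put $\eta^2=\nu/\tau_0^2$ and $B=\{w:\eta^2t_\alpha(w)^2<w\}$. By Theorem 3,
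$$
\mathbb P_M[\mathcal R]\le\alpha+\mathbb P_M[\mathcal R,\ V\in B]. \tag{S11}
$$
Let $z=\bar\Phi^{-1}(\alpha)$ and, in the working model, $\chi^2=V/\sigma^2$. For $w\in B$ we have $\alpha\ge\mathbb E^\dagger_M[2\bar\Phi(\chi/\eta)\mid V=w]$. Integrating over $B$,
$$
\alpha\,\mathbb P_M[V\in B]\ge2\alpha\big(\mathbb P_M[V\in B]-\mathbb P[\chi_\nu^2>\eta^2z^2]\big).
$$
Now use $\mathbb P[\chi^2_\nu>y]\le2^{\nu/2}e^{-y/4}$, and $z^2\ge\log(1/\alpha)$ for small $\alpha$. With $c_0=1/(8\tau_0^2)$ and $\alpha$ below an absolute constant,
$$
\mathbb P_M[V\in B]\le2\,\mathbb P[\chi_\nu^2>\eta^2z^2]\le\alpha^{c_0K}. \tag{S12}
$$
For $K\ge2/c_0$, this is at most $\alpha^{1+c_0K/2}$, which proves the upper bound.

**Step 2: The remaining values of $K$.** There are finitely many, so constants in this step may depend on $K$. Put $L=\frac12c_0K\log(1/\alpha)$, and take $\alpha$ small enough that $\eta^2L\ge1$. Keeping the threshold $t_\alpha$ determined by $M$, we show that for some $\gamma>0$ and every $v$,
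$$
\mathbb P_v[\mathcal R,\ V\in B]\le Ce^{L}\,\mathbb P_v^\dagger[\mathcal R,\ V\in B]+Ce^{-\gamma L}\,\mathbb P_v^\dagger[\mathcal R]. \tag{S13}
$$
Given this, integration over $M$ and (S12) bound the last term of (S11) by $C\alpha^{1+c_0K/2}+C\alpha^{1+\gamma c_0K/2}$. The upper bound follows after decreasing $c$ and $\alpha_0$.

To prove (S13), rescale the data and the threshold so that the largest eigenvalue of the residual covariance $\Xi$ is $1$. Split $B$ into $B_1=B\cap\{t_\alpha^2\le L\}$ and $B_2=B\setminus B_1$.

*The set $B_1$.* Polar coordinates for the residual vector give $\bar\rho(w)\propto\mathbb E\exp(-w\,\theta^\top\Xi^{-1}\theta/2)$. Projecting the sphere along a top eigenvector of $\Xi$,
$$
e^{w/2}\bar\rho(w)\propto\int_{y\in\mathbb R^{\nu-1},\,|y|<1}e^{-wA(y)}(1-|y|^2)^{-1/2}\,dy
$$
for a nonnegative quadratic form $A$. Along rays, $e^{-wA}$ is nonincreasing, while the weight is increasing, integrable and at least $1$. By Chebyshev's association inequality, the integral is within constant factors of $I(w)=\int_{|y|<1}e^{-wA(y)}dy$. Scaling gives $I(rw)\ge r^{-(\nu-1)/2}I(w)$ for $r\ge1$.

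Now let $w\in B_1$ and $s=t_\alpha(w)$, so that $s^2\le\min(L,w/\eta^2)$. Restrict the middle integral of (S2) to $|a|\le s$. Since $\bar\rho$ is decreasing,
$$
P^{\rm or}(s,w;G_v)\ge\frac{\bar\rho(w+2s^2)}{2\bar\rho(w)}\ge c\,e^{-s^2}\ge c\,e^{-L}.
$$
Thus $\mathbb P_v[V\in B_1]$ is at most the first term on the right of (S13).

*The set $B_2$.* Suppose it is nonempty, and put $w_0=\inf B_2$ and $s=t_\alpha(w_0)$. By continuity, $s^2\ge L$ and $w_0\ge\eta^2s^2\ge1$. We claim that, for some $\beta>1$ depending only on $K$,
$$
\mathbb P_v[\mathcal R,\ V\in B_2]\le\mathbb P_v[|T|\ge s,\ V\ge\eta^2s^2]\le\mathbb P[\chi_K^2\ge\beta s^2]. \tag{S14}
$$
The first inequality follows from monotonicity of $t_\alpha$. For the second, note that $\operatorname{Var}T=K^{-1}\sum_jv_j=\operatorname{tr}(\Xi)/\nu$. If this is at most $1-\eta^2/(2\nu)$, the event $|T|\ge s$ alone gives the bound.

Otherwise all eigenvalues of $\Xi$ lie in $[1-\eta^2/2,1]$, and hence so does every $(v_i+v_j)/2$ with $i\ne j$. For distinct $i,j,k$,
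$$
v_i=\frac{v_i+v_j}2+\frac{v_i+v_k}2-\frac{v_j+v_k}2\le1+\frac{\eta^2}2 .
$$
The middle event in (S14) implies $|Z|^2\ge(1+\eta^2)s^2$, so (S14) holds again.

In the working model, $\sigma^2=\theta^\top\Xi\theta\le1$, and $\sigma^2\ge\beta^{-1/2}$ with probability bounded below. Also $\mathcal R\supset\{|T|\ge s,\ V\le1\}$. Hence $\mathbb P_v^\dagger[\mathcal R]\ge c\,\bar\Phi(\beta^{1/4}s)$. The ratio of the right side of (S14) to this is at most $Ce^{-\gamma s^2}\le Ce^{-\gamma L}$. This proves (S13).

**Step 3: The lower bound.** Let $v^0=(K,1,\dots,1)$. Under $v^0$ we have $\operatorname{Var}T=\bar v=2-1/K$. The distribution $G_{v^0}$ is that of $\sigma_0^2=1+(K-1)\theta_1^2$, which is nondegenerate with mean $\bar v$.

The function $\psi(r)=2\bar\Phi(r^{-1/2})$ is strictly concave for $r>1/3$. So $\psi(\bar v)-\mathbb E\psi(\sigma_0^2)>0$ for every $K\ge3$. The limit of this difference, $\psi(2)-\mathbb E\psi(1+\chi_1^2)$, is also positive. Its infimum $g$ over $K$ is therefore positive. Choose an absolute $\delta>0$ with $2\bar\Phi((1+\delta)/\sqrt{\bar v})\ge\psi(\bar v)-g/4$, and put $L_0=8/g$.

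Now let $z=\bar\Phi^{-1}(\alpha/2)\ge1$, and take
$$
M=(1-\epsilon)\,\delta_{(1,\dots,1)}+\epsilon\,\delta_{z^2v^0},\qquad\epsilon=\tfrac\alpha4e^{-L_0\nu z^2/2}.
$$
Since $G_M$ is supported on $[1,\infty)$, we have $t_\alpha\ge z$ everywhere. For $w\le L_0\nu z^2$, the posterior odds of the second component are at most $2\epsilon e^{w/2}\le\alpha/2$. For small $\alpha$ we also have $2\bar\Phi((1+\delta)z)\le\alpha/2$. So $t_\alpha(w)\le(1+\delta)z$ for these $w$.

By Markov's inequality, $\mathbb P_{z^2v^0}[V>L_0\nu z^2]\le g/4$. The true and working laws agree on the first component. Consequently,
$$
\mathbb P_M[\mathcal R]-\alpha=\epsilon\big(\mathbb P_{z^2v^0}[\mathcal R]-\mathbb P^\dagger_{z^2v^0}[\mathcal R]\big)\ge\epsilon\big(\psi(\bar v)-g/2-\mathbb E\psi(\sigma_0^2)\big)\ge\epsilon g/2 .
$$
Finally $e^{-z^2/2}\ge\alpha$, so the right side is at least $(g/8)\,\alpha^{1+L_0\nu}\ge\alpha^{1+CK}$. ∎

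### B.3 Proof of Theorem 7

Fix $v$, $w$ and $s\ge\tau_K\sqrt{w/\nu}$. Put
$$
\tilde s^2=s^2-(w+s^2)/K=(1-1/K)(s^2-w/\nu)>0 .
$$
Let $t\ge s$ and $x=w+t^2$. In (S5), $\beta=(1-3/K)(1+t^2/w)\ge\beta_K$, so $D(t)\ge0$ by (5). Moreover $t^2-\tilde s^2\ge x/K$. Lemma S3(c) therefore applies to $\pi_{\tilde s,t}$, and
$$
\int_s^\infty\rho(w+t^2,t)\,dt\le\int_{\tilde s}^\infty\!\!\int\rho(w+t^2,u)\,\pi_{\tilde s,t}(du)\,dt .
$$
By Lemma S1 and linearity in $M$, we get $\mathbb P_M[|T|\ge s\mid V=w]\le P^{\rm or}(\tilde s,w;G_M)$. So $\widetilde P$ is never smaller than the true conditional tail function evaluated at $|T|$. That variable is uniform given $V$. ∎

### B.4 Proof of Proposition 9

The first claim follows from $V=\sigma^2\sum_j(\varepsilon_j-\bar\varepsilon)^2$ by exchanging the roles of the two factors. Constants below depend on $K$.

Let $t=t_\alpha(1)$, which tends to infinity as $\alpha\to0$. The working likelihood at $V=1$ is bounded, and $\sum_j(\varepsilon_j-\bar\varepsilon)^2\le|\varepsilon|^2\le K$. Using $1/r\ge1/K+(K-r)/K^2$,
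$$
\alpha\le C\,\mathbb E\,\bar\Phi(t/|\varepsilon|)\le\frac Cte^{-t^2/(2K)}\Big(\mathbb Ee^{-t^2(1-\varepsilon_1^2)/(2K^2)}\Big)^K\le Ct^{-1-2K}e^{-t^2/(2K)}.
$$
Consider the event that every $\varepsilon_j\ge1-t^{-2}$ and that $\sigma^2\in[s_0,s_0+1]$, where $s_0=t^2/\{K(1-t^{-2})^2\}$. Its probability is at least $c\,t^{-2K}t^{\nu-2}e^{-t^2/(2K)}$.

On this event $T\ge t$, and $V\le\sigma^2Kt^{-4}\le1$ for large $t$. Since $t_\alpha$ is nondecreasing, the test rejects. The type-I error divided by $\alpha$ is thus at least $c\,t^{K-2}$, which tends to infinity. ∎
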